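# Small Semidefinite Relaxations Cannot Beat the Exponent 3/2 for Correlation Clustering with Constant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In correlation clustering, every pair of $n$ items is marked similar or dissimilar, and one seeks a partition that contradicts few marks. In the noisy model, the marks come from a base clustering and are flipped independently with probability $p$. Mathieu and Schudy showed that a basic semidefinite program certifies the optimum up to an additive $O(n^{3/2})$. For $p\le 1/3$, it returns the base clustering when all clusters have size at least a large constant times $\sqrt n$.

We prove that both exponents are optimal, for every constant $p\in(0,1/2)$, among semidefinite relaxations of size $n^{o(\log n/(\log\log n)^2)}$ whose feasible region does not depend on the input. If the base clusters have size at most $n^{1/2-\varepsilon}$, every such relaxation has additive gap at least $n^{3/2-\varepsilon}$ with probability $1-o(1)$. If they have a common size $k\le n^{1/2-\varepsilon}$ that is built into the relaxation, it improves on the bound given by counting edges by only $o(nk)$.

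The lower bounds are unconditional. They do not require a planted partition that is hard to detect.

## 1 Introduction

Correlation clustering [1] asks for the partition that best fits a set of pairwise similarity judgments. Mathieu and Schudy [12] studied inputs obtained by adding noise to an arbitrary clustering. Their algorithm solves a semidefinite program (SDP) with $O(n^3)$ constraints, and the value of that program certifies the quality of the output. At constant noise the certificate is accurate to $O(n^{3/2})$. For $p\le1/3$ it is exact once every cluster has size at least a large constant times $\sqrt n$.

Could a better relaxation lower these exponents? One might add valid inequalities, use the sum-of-squares hierarchy, or introduce entirely different variables. One might also tell the relaxation the cluster sizes.

A standard route to a negative answer is to plant a much better solution in the input, and to show that low-degree polynomials cannot detect the change. This is difficult here. One clique of size below $\sqrt n$ changes the cost by less than $n$, so a gap near $n^{3/2}$ needs about $\sqrt n$ cliques at once. But $n/k$ planted cliques of size $k$ are easy to detect. Even if the edge density is corrected, they shift the signed triangle count by about $nk^2$, against a standard deviation of order $n^{3/2}$. Kothari, Vempala, Wein and Xu [9] constructed a quieter planting that reaches $k\approx n^{1/3}$, and left the range up to $\sqrt n$ open.

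**Our results.** We consider SDP relaxations of size up to $n^{c\log n/(\log\log n)^2}$ in which only the objective depends on the input. The noise rate is bounded below by a positive constant.

Our main result (Theorem 2.1) is that every such relaxation finds a nearly perfect clustering in pure noise. Suppose it contains all partitions into clusters of size $k\le n^{1/2-\varepsilon}$. Then it typically contains a point of the same total weight that lies almost entirely on the edges of a random graph.

It follows that the additive gap is at least $n^{3/2-\varepsilon}$ whenever a constant fraction of the vertices lie in small base clusters (Theorem 2.2). It also follows that, for equal clusters of known size $k\le n^{1/2-\varepsilon}$, no optimum of the relaxation is even close to the base clustering (Theorem 2.3).

The proof builds a pseudo-distribution over about $\sqrt n$ dense sets whose average over the input is essentially a product measure. We obtain this property from permutation symmetry, and it takes the place of a quiet planting. Randomly deleting elements from the sets then turns the pseudo-distribution into a feasible point of any given small relaxation.

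**Comparison with previous results.**

1. Chen and Xu [5] proved limits on exact recovery for a particular convex program. Our bounds cover all small relaxations, and they bound the value. The algorithm of Makarychev, Makarychev and Vijayaraghavan [11] has a nearly linear additive term together with a factor $1+\delta$. This is consistent with our results, since the optimum here is $\Theta(n^2)$.

2. For the sum-of-squares hierarchy, lower bounds near $\sqrt n$ in $G(n,1/2)$ are due to Barak et al. [2] and Pang [16] for one clique. For coloring they are due to Kothari and Manohar [8] and Potechin and Xu [17]; see also [13]. The coloring results are the closest precursors of Theorem 2.1, which passes from that hierarchy to arbitrary relaxations. We take the idea of multiplying copies of one pseudo-distribution from [8].

3. Lee, Raghavendra and Steurer [10] proved the first superpolynomial lower bounds for general SDP relaxations of explicit problems. Exponential and nearly exponential bounds have appeared recently [7, 15, 18]. In particular, Kothari and Lin [7] lift sum-of-squares lower bounds through a noise operator, to obtain worst-case gaps for constraint satisfaction. We claim no priority for that principle. We need, and prove, a version for one-sided noise at polynomially small density.

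4. Brown-Cohen and Raghavendra [4] proved lower bounds for general linear programs on random constraint satisfaction problems, starting from a planted distribution. They also explain why the lifting arguments in the style of [10] do not give lower bounds for the natural input distribution.

Our results are weaker than some of these in two respects. The pseudo-distributions of [2, 8, 16, 17] obey the graph's constraints exactly, whereas our points put a vanishing fraction of their weight on non-edges. Our size bound also loses a factor $(\log\log n)^2$ in the exponent compared with [2].

## 2 Relaxations

The input is a graph $G=(V,E)$ on $n$ vertices, and $\bar E$ is its set of non-edges. We identify a clustering with the vector in $\{0,1\}^{\binom V2}$ that marks pairs in a common cluster. For $X\in\mathbb R^{\binom V2}$, let $\mathrm{wt}(X)$ be the sum of all coordinates and let $X(\bar E)$ be the sum over non-edges. The objective is

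$$\mathrm{Cost}(X)=\sum_{uv\in E}(1-X_{uv})+\sum_{uv\in\bar E}X_{uv}=|E|-\mathrm{wt}(X)+2X(\bar E).\tag{2.1}$$

Its minimum over clusterings is $\mathrm{OPT}$. In the *fully random model*, $G$ is obtained from a base clustering $\mathcal B$ by flipping each coordinate independently with probability $p$.

Let $\mathbb S^r_+$ be the cone of $r\times r$ positive semidefinite (PSD) matrices. A *relaxation of size $r$* of a family of clusterings is a set

$$Q=\Lambda(\mathcal A\cap\mathbb S_+^r)\subseteq\mathbb R^{\binom V2}$$

that contains the family, where $\mathcal A$ is an affine subspace and $\Lambda$ is an affine map. Linear inequalities count as $1\times1$ diagonal blocks. The set $Q$ may depend on $n$, $p$ and even $\mathcal B$, but not on the noise. Its *value* is $\mathrm{val}_Q=\inf_{X\in Q}\mathrm{Cost}(X)$. We call $Q$ *$c$-small* if

$$r\le n^{c\ln n/(\ln\ln n)^2}.$$

A clustering is *$k$-uniform* if it has $\lfloor n/k\rfloor$ clusters of size $k$ and its other vertices are singletons. Its weight is $M=\lfloor n/k\rfloor\binom k2$. In the theorems, the $o(1)$ terms are uniform in $k$, $\mathcal B$ and $Q$.

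**THEOREM 2.1. (MAIN THEOREM)** *Fix $p\in(0,1/2]$ and $\varepsilon\in(0,1/4)$. There is $c>0$ with the following property. Let $2\le k\le n^{1/2-\varepsilon}$, and let $Q$ be a $c$-small relaxation of the $k$-uniform clusterings. With probability $1-o(1)$ over $G\sim G(n,p)$, some $X\in Q\cap[0,1]^{\binom V2}$ satisfies*

$$\mathrm{wt}(X)=M\qquad\text{and}\qquad X(\bar E)=o(M).$$

The next theorem determines the exponent of the additive gap. Its second part is due to [12].

**THEOREM 2.2. (GAP THEOREM)** *Fix $p_0\in(0,1/2)$ and $\varepsilon\in(0,1/4)$. There is $c>0$ such that the following hold in the fully random model with $p_0\le p\le 1/2-n^{-1/3}$.*

1. *Suppose at least $\varepsilon n$ vertices lie in base clusters of size at most $n^{1/2-\varepsilon}/(1-2p)$. For each $c$-small relaxation $Q$ of all clusterings, with probability $1-o(1)$,*
$$\mathrm{val}_Q\le \mathrm{OPT}-n^{3/2-\varepsilon}.$$
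2. *For every base clustering, the relaxation of [12] has value at least $\mathrm{OPT}-O(n^{3/2})$ with probability $1-o(1)$.*

By (2.1), every $k$-uniform clustering costs at least $|E|-M$. Our last theorem says that a relaxation designed for these clusterings certifies almost nothing more.

**THEOREM 2.3.** *Fix $p\in(0,1/2)$ and $\varepsilon\in(0,1/4)$. There is $c>0$ with the following property. Let $\mathcal B$ be $k$-uniform with $2\le k\le n^{1/2-\varepsilon}$, and let $Q$ be a $c$-small relaxation of the $k$-uniform clusterings. In the fully random model, with probability $1-o(1)$,*

$$\mathrm{val}_Q\le |E|-(1-o(1))M=\mathrm{Cost}(\mathcal B)-(2p-o(1))M.$$

*On this event every optimal point of $Q$ has $\ell_1$ distance at least $(2p-o(1))M$ from $\mathcal B$. If $k/\ln n\to\infty$, then with probability $1-o(1)$ also $\mathrm{val}_Q\le\mathrm{OPT}-(2p-o(1))M$.*

**Remarks**

1. The adversary in the semi-random model of [12] can reproduce the fully random model, so the lower bounds apply there too.

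2. The theorems concern values and optimal points of relaxations. They do not exclude algorithms that choose constraints after seeing the input, or that process a fractional optimum further. They say nothing about the regime $p\le n^{-\delta}$, which is also studied in [12].

3. Taking complements in Theorem 2.1 gives a statement about coloring $G(n,1/2)$. No $c$-small relaxation rules out a balanced coloring with about $n^{1/2+\varepsilon}$ colors in which a vanishing fraction of the monochromatic pairs are edges.

## 3 Proof of Theorem 2.1

### 3.1 Overall proof

Let $\Omega$ be a finite set, and let $\mu_\rho$ be the product measure of density $\rho$ on $\{0,1\}^\Omega$. Write

$$x_S=\prod_{i\in S}x_i,\qquad \chi^\rho_S(x)=\prod_{i\in S}\frac{x_i-\rho}{\sqrt{\rho(1-\rho)}}.$$

The functions $\chi_S^\rho$ form an orthonormal basis. We write $f^{\le d}$ for the orthogonal projection of $f$ to degree at most $d$. For a matrix-valued function, $\|F\|_\alpha=(\mathbf E\|F(x)\|_{\rm Fr}^\alpha)^{1/\alpha}$, where $\|\cdot\|_{\rm Fr}$ is the Frobenius norm.

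Let $0<\rho<\sigma<1$. To *thin* $z\sim\mu_\sigma$, keep each of its ones independently with probability $\tau=\rho/\sigma$. The result $x$ has law $\mu_\rho$. Define

$$(TF)(z)=\mathbf E[F(x)\mid z],\qquad L=\ln\frac{\sigma(1-\rho)}{\rho(1-\sigma)}\ge\ln\frac1\tau.$$

Let $\Sigma_d$ be the convex cone of functions $HH^\top$, where $H$ has $r$ rows, any number of columns, and entries of degree at most $d$.

**LEMMA 3.1. (SMOOTHING)** *There are absolute constants $C_0,L_0$ with the following property. Let $F:\{0,1\}^\Omega\to\mathbb S^r_+$ satisfy $F\preceq I$. Let $\lambda\ge2$, and let $d\ge C_0(1+\lambda/L)\ln^2\lambda$ be an integer. With norms taken under $\mu_\sigma$:*

1. *Some $P\in\Sigma_d$ has $\|TF-P\|_1\le3re^{-\lambda}$.*
2. *If $L\ge L_0$, some $P\in\Sigma_d$ has $\|TF-P\|_2\le3re^{-\lambda}$.*

A *signed distribution* $\nu$ on a finite set of 0/1 vectors is an assignment of real weights with sum 1. We write $\tilde{\mathbf E}$ for the weighted sum. We call $\nu$ *$D$-positive* if $\tilde{\mathbf E}f^2\ge0$ for all polynomials $f$ of degree at most $D$. In that case $(\tilde{\mathbf E}f)^2\le\tilde{\mathbf E}f^2$ for such $f$.

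A product of $D$-positive signed distributions is nonnegative on the square of any polynomial of degree at most $D$ *in each factor*. Indeed, its moment matrix on these polynomials is a tensor product of PSD matrices.

**LEMMA 3.2. (MANY DENSE SETS)** *Fix $p\in(0,1/2]$ and $\beta\in(0,1/4)$, and put*

$$\omega=\lfloor N^{1/2-\beta}\rfloor,\qquad q=\lfloor\omega/\ln^3N\rfloor,\qquad\sigma=\frac{\omega}{2N}.$$

*For some $c_1>0$ and all large $N$, there is a random pair $(G,\nu)$ in which $G\sim G(N,p)$ and $\nu$ is a $\lfloor c_1\ln N\rfloor$-positive signed distribution on $\{0,1\}^{N\times q}$, such that:*

1. *$\mathbf E\nu$ is $\mu_\sigma$ conditioned on every column having at most $\omega$ ones.*
2. *$\mathbf E\,\tilde{\mathbf E}\sum_{j\le q}\sum_{uv\in\bar E}z_{uj}z_{vj}=o(q\omega^2)$.*

Lemma 3.1 is proved in Section 3.2, and Lemma 3.2 in Sections 3.3 and 3.4. We first deduce the theorem. The next lemma is the reason for controlling $\mathbf E\nu$.

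**LEMMA 3.3. (TRANSFER)** *Let $L\ge L_0$, and let $\lambda,d$ be as in Lemma 3.1. Let $\nu$ be a random $2d$-positive signed distribution on $\{0,1\}^\Omega$ with $\mathbf E\nu\le2\mu_\sigma$ pointwise. Define $\mathcal L(f)=\tilde{\mathbf E}[(Tf)^{\le2d}]$.*

1. *Every fixed $f$ satisfies $\mathbf E\,\mathcal L(f)^2\le2\,\mathbf E_{\mu_\rho}f^2$.*
2. *For every fixed $Y:\{0,1\}^\Omega\to\mathbb S^r_+$ and $\eta\in(0,1)$, there is a probability distribution $\mu^*$ such that*
$$(1-\eta)\mathcal L(Y)+\eta\,\mathbf E_{\mu^*}Y\succeq0$$
*with probability at least $1-18r^4e^{-2\lambda}/\eta^2$.*

*Proof.* For any fixed function $g$,

$$\mathbf E(\tilde{\mathbf E}g^{\le2d})^2\le\mathbf E\,\tilde{\mathbf E}(g^{\le2d})^2\le2\,\mathbf E_{\mu_\sigma}g^2.\tag{3.1}$$

Taking $g=Tf$ proves the first part.

For the second we rescale by a John ellipsoid argument, in the spirit of [3]. Restrict to the span of the ranges of the matrices $Y(x)$, which can only decrease $r$. Choose $\mu^*$ so that $Y_0=\mathbf E_{\mu^*}Y$ has maximum determinant. Differentiating $\ln\det$ in the direction of $Y(x)$ gives $\mathrm{tr}(Y_0^{-1}Y(x))\le r$. Hence $F=Y_0^{-1/2}YY_0^{-1/2}/r$ satisfies $0\preceq F\preceq I$ and $\mathbf E_{\mu^*}F=I/r$.

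Take $P$ from Lemma 3.1(2). Since $P$ has degree at most $2d$,

$$\mathcal L(F)=\tilde{\mathbf E}P+\tilde{\mathbf E}(TF-P)^{\le2d}.$$

The first term is PSD. By (3.1), applied entrywise, the second has expected squared Frobenius norm at most $18r^2e^{-2\lambda}$. By Markov's inequality its norm is at most $\eta/r$ with the stated probability. ∎

*Proof. (Of Theorem 2.1)* Fix a constant $A\ge1$. The constant $c$ will not depend on $A$.

**Blocks.** Thinning discards most of each dense set, so we first cover every vertex many times using independent parts of the input. Let $s$ be a power of two with $n^{\varepsilon/2}\le s<2n^{\varepsilon/2}$. Form $s^2$ disjoint *groups* of $\lfloor n/s^2\rfloor$ vertices, indexed by the points of the plane $\mathbb F_s^2$. Each of the $s^2$ nonvertical lines defines a *block* of $N=s\lfloor n/s^2\rfloor$ vertices. Every grouped vertex lies in $s$ blocks, and vertices in different groups share at most one block.

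Apply Lemma 3.2 independently to each block, with $\beta=\varepsilon/8$. A pair of vertices in different groups of a common block takes its status in $G$ from that block's graph. All other pairs are sampled afresh. Then $G\sim G(n,p)$.

Call the columns of all the blocks *colors*. There are $s^2q$ colors, and $sq$ of them are available to each grouped vertex. Let $\Omega$ be the set of available vertex–color pairs, and let $\nu$ be the product of the blocks' signed distributions. It is $\lfloor c_1\ln N\rfloor$-positive. Under $\mu_\sigma$, a column has more than $\omega$ ones with probability at most $e^{-\omega/6}$. Hence $\mathbf E\nu\le2\mu_\sigma$ for large $n$.

Let $\Xi=\tilde{\mathbf E}\sum_j\sum_{uv\in\bar E}z_{uj}z_{vj}$, where $j$ ranges over all colors and unavailable entries are zero. Every term is nonnegative. Pairs within a group contribute $O(sq\omega^2)$ in expectation, because $\mathbf E\nu\le2\mu_\sigma$. Lemma 3.2 covers the other pairs, so

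$$\mathbf E\,\Xi=o(s^2q\omega^2).\tag{3.2}$$

Put $\rho=A/(sq)$ and $g=N/(sq)$. For large $n$,

$$\tau=\frac{2AN}{sq\omega}\le n^{-\varepsilon/5},\qquad g\ge\frac{\sqrt N}{s}=\Omega(n^{1/2-3\varepsilon/4}).$$

In particular $k/g\to0$.

**From colors to clusters.** Given $x\in\{0,1\}^\Omega$, construct a random $k$-uniform clustering as follows.

1. Each vertex that has a color in $x$ chooses one of its colors uniformly.
2. Each color class with at least $g/2$ vertices is cut uniformly at random into clusters of size $k$, leaving fewer than $k$ vertices. Call these clusters *regular*.
3. The remaining vertices are arranged arbitrarily to complete a $k$-uniform clustering.

Let $X(x)$ be the expected clustering vector, and let $X'(x)$ be the contribution of the third step. Then $\mathrm{wt}(X(x))=M$, and for all $x$,

$$X_{uv}(x)\le\frac{2k}{g}\sum_jx_{uj}x_{vj}+X'_{uv}(x).\tag{3.3}$$

Under $\mu_\rho$, a grouped vertex has no color with probability at most $e^{-A}$. Each class size is binomial with mean at least $(1-e^{-1})g$, so it is below $g/2$ with probability $e^{-\Omega(g)}$. There are at most $n/g$ colors, so the cutting leaves $o(n)$ vertices. Since $M\ge nk/8$ for large $n$,

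$$\mathbf E_{\mu_\rho}\mathrm{wt}(X')\le(e^{-A}+o(1))\frac{nk}2\le(4e^{-A}+o(1))M.$$

Also $0\le\mathrm{wt}(X')\le M$, so Lemma 3.3(1) will give

$$\mathbf E\,\mathcal L(\mathrm{wt}(X'))^2\le(8e^{-A}+o(1))M^2.\tag{3.4}$$

**A feasible point.** Choose a preimage in $\mathcal A\cap\mathbb S_+^r$ for each $k$-uniform clustering. Let $Y_Q(x)$ be the expected preimage under the construction above. Form $Y(x)$ from $Y_Q(x)$ by appending four diagonal entries for each pair: $X_{uv}$, $1-X_{uv}$, $X'_{uv}$, and the slack in (3.3). This function is PSD, has size $r'\le r+2n^2$, and does not depend on $G$.

Take $\eta=n^{-3}$ and $\lambda=2\ln r'+4\ln n$. For large $n$,

$$\lambda\le\frac{3c\ln^2n}{(\ln\ln n)^2},\qquad L\ge\frac\varepsilon5\ln n.$$

We may therefore take $d=O(c\,\varepsilon^{-1}\ln n)$ in Lemma 3.1. Choose $c$ small enough that $2d\le\lfloor c_1\ln N\rfloor$, so that Lemma 3.3 applies.

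With probability at least $1-18n^{-2}$, the functional $\mathcal L'=(1-\eta)\mathcal L+\eta\mathbf E_{\mu^*}$ satisfies $\mathcal L'(Y)\succeq0$. It is linear and $\mathcal L'(1)=1$, so it preserves affine constraints. Thus $\bar X=\mathcal L'(X)$ lies in $Q\cap[0,1]^{\binom V2}$ and has weight $M$.

The appended diagonal entries give

$$\bar X(\bar E)\le\frac{2k}{g}\tau^2\,\Xi+\big|\mathcal L(\mathrm{wt}(X'))\big|+1,$$

where the final 1 bounds the contribution of $\eta\mathbf E_{\mu^*}$. Since $\tau\omega=2Ag$,

$$\frac{2k}{g}\tau^2s^2q\omega^2=8A^2ksN\le8A^2kn.$$

By (3.2), the first term in the bound on $\bar X(\bar E)$ has expectation $o(M)$. Markov's inequality and (3.4) now show that $\bar X(\bar E)\le2e^{-A/4}M$ with probability at least $1-8e^{-A/2}-o(1)$. As $A$ was arbitrary, the theorem follows. ∎

### 3.2 Proof of Lemma 3.1

We use two facts from [14, Chapter 10].

- **Bourgain's projection bound.** For an absolute constant $C$, every function on a product space satisfies $\|f^{\le d}\|_6\le C^d\|f\|_6$.
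- **Hypercontractivity.** If $\sigma$ is bounded away from 0 and 1, every $f$ of degree $d$ satisfies $\|f\|_3\le C^d\|f\|_1$ under $\mu_\sigma$, with $C$ depending on that bound.

Both extend to matrix-valued functions, after adjusting $C$. To see this, apply them to the inner product with a standard Gaussian matrix and average.

We also need a test that separates two binomial distributions, uniformly in their common parameter.

**LEMMA 3.4.** *Let $a,t>0$, and let $0\le U<U'$ be integers with $(\sqrt{U'}-\sqrt U)^2\ge2a$. Let $Z\sim\mathrm{Bin}(U,1-e^{-t})$ and $Z'\sim\mathrm{Bin}(U',1-e^{-t})$. For some integer $0\le j\le U$, both $\Pr(Z>j)$ and $\Pr(Z'\le j)$ are at most $e^{-at}$.*

*Proof.* If $U=0$, take $j=0$. Otherwise put $y=e^{-t}$, $\alpha=1-\sqrt{U/U'}$ and $w=(1-y)/(y^\alpha-y)>1$. Then $y+(1-y)/w=e^{-\alpha t}$, and

$$\big(y+(1-y)w\big)\big(y+(1-y)/w\big)=1+\frac{(1-e^{-\alpha t})^2}{e^{(1-\alpha)t}-1}\le\exp\frac{\alpha^2t}{1-\alpha}.$$

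Taking $Z$ and $Z'$ independent,

$$\Pr(Z'\le Z)\le\mathbf E\,w^{Z-Z'}\le\exp\Big(\frac{U\alpha^2t}{1-\alpha}-(U'-U)\alpha t\Big)=e^{-U'\alpha^2t}\le e^{-2at}.$$

Let $j\ge0$ be least with $\Pr(Z>j)\le e^{-at}$. Then $\Pr(Z\ge j)\ge e^{-at}$, while $\Pr(Z\ge j)\Pr(Z'\le j)\le e^{-2at}$. ∎

*Proof. (Of Lemma 3.1)* We split the smoothed function into a nearly low-degree square and PSD remainders, and then recurse on the remainders.

Measure time by the log-odds of the density. Let $T_t$ be the operator $T$ between two densities whose log-odds differ by $t$. For a PSD-valued $F$, put

$$\mathrm{mass}(F)=\mathbf E\,\mathrm{tr}F,\qquad[F]=\Big(\mathrm{mass}(F)\cdot\max_x\|F(x)\|_{\rm op}\Big)^{1/2}\ge\|F\|_2.$$

Let $\mathrm{dist}$ denote distance in the norm of the part being proved. For $0\le\ell\le L$, define

$$\Gamma(\ell)=\sup_F\frac{\mathrm{dist}(T_\ell F,\Sigma_d)}{[F]}\le1.$$

Here $F$ ranges over nonzero $\mathbb S^r_+$-valued functions at the density that precedes $\sigma$ by time $\ell$. Put $b=2\lambda/L$ and $\Gamma^*=\sup_\ell e^{b\ell}\Gamma(\ell)<\infty$. We will show that

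$$\Gamma(\ell)\le\tfrac12\Gamma^*e^{-b\ell}+\sqrt r\,e^{-\lambda}\qquad\text{for }L/2<\ell\le L.\tag{3.5}$$

Together with the bound $\Gamma\le1$ on $[0,L/2]$, this gives $\Gamma^*\le2\sqrt r\,e^\lambda$. Hence $\Gamma(L)\le2\sqrt r\,e^{-\lambda}$. The lemma follows, because $F\preceq I$ implies $[F]\le\sqrt r$.

To prove (3.5), scale $F$ so that $\max_x\|F(x)\|_{\rm op}=1$, and let $\phi=\mathrm{mass}(F)\le r$. Set $K=2^{16}$, $\theta=2^{-8}$ and $\delta=1/(Kb)$.

**Step 1: a stable square root.** Write $F_t=T_tF$. The numbers $\|F_t\|_2^2$ are nonincreasing and at most $\phi$. So some $t^*\in\{0,\delta,\dots,(K-1)\delta\}$ satisfies

$$\mathbf E\|F_{t^*}(x)-F_{t^*+\delta}(z)\|_{\rm Fr}^2=\|F_{t^*}\|_2^2-\|F_{t^*+\delta}\|_2^2\le\phi/K,$$

where $x$ is the thinning of $z$. Let $\psi(u)=u/\sqrt{u+\theta}$, and put $h=\psi(F_{t^*})$ and $R_0=F_{t^*}-h^2$. Then $0\preceq R_0\preceq\theta I$ and $\mathrm{mass}(R_0)\le\phi$. Thus $[R_0]\le\sqrt\phi/16$.

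The function $\psi$ is $\theta^{-1/2}$-Lipschitz on $[0,\infty)$. It has the same Lipschitz constant on PSD matrices in Frobenius norm. Indeed, if $B$ and $B'$ have eigenpairs $(\alpha_i,u_i)$ and $(\alpha'_j,u'_j)$, then

$$\|\psi(B)-\psi(B')\|_{\rm Fr}^2=\sum_{i,j}(\psi(\alpha_i)-\psi(\alpha_j'))^2\langle u_i,u'_j\rangle^2.$$

Conditional expectation minimizes mean squared error, so

$$\|h\|_2^2-\|T_\delta h\|_2^2\le\mathbf E\|h(x)-\psi(F_{t^*+\delta}(z))\|_{\rm Fr}^2\le\frac{\phi}{K\theta}=\frac\phi{256}.\tag{3.6}$$

**Step 2: expanding the smoothed square.** Let $t_0=0$ and $t_i=\min(2^{i-1}\delta,\ell-t^*)$. Let $m$ be the first index with $t_m=\ell-t^*$. Since $t^*\le1/b\le L/4$, we have

$$t_m\ge L/4,\qquad m\le\log_2(2K\lambda)+2.$$

Let $\rho_i$ be the density at time $t^*+t_i$, and write $h=\sum_J\hat h(J)\chi_J^{\rho_0}$.

A *history* of length $i$ is a sequence $\mathbf S=(S_1,\dots,S_i)$ of disjoint subsets of $\Omega$. Let $S$ be their union, let $\pi_l=e^{-t_{l-1}}-e^{-t_l}$, and define

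$$h_{\mathbf S}(z)=\Big(\prod_{l\le i}\pi_l^{|S_l|/2}\Big)\frac{z_S}{\rho_i^{|S|/2}}\sum_{W\cap S=\emptyset}e^{-t_i|W|/2}\,\hat h(S\cup W)\,\chi_W^{\rho_i}(z).\tag{3.7}$$

The history of length zero gives $h$. With $\Delta=t_{i+1}-t_i$, we claim that

$$T_\Delta(h_{\mathbf S}h_{\mathbf S}^\top)=\sum_{S_{i+1}}h_{(\mathbf S,S_{i+1})}h_{(\mathbf S,S_{i+1})}^\top.\tag{3.8}$$

Write a thinned coordinate as $z\xi$, where $\xi$ is Bernoulli with mean $\rho_i/\rho_{i+1}$. Direct calculation gives

$$\chi^{\rho_i}(z\xi)=e^{-\Delta/2}\chi^{\rho_{i+1}}(z)+\sqrt{1-e^{-\Delta}}\;\frac{z}{\sqrt{\rho_{i+1}}}\;\chi^{\rho_i/\rho_{i+1}}(\xi).$$

Substitute this for the coordinates outside $S$, and apply Parseval's identity in the variables $\xi$. On $S$, the conditional mean of $x_S/\rho_i^{|S|}$ is $z_S/\rho_{i+1}^{|S|}$. This proves (3.8).

The masses have a probabilistic description. Give each element of a set $J$ an independent exponential clock of rate 1. Let $\Pr_J(\mathbf S)$ be the probability that, for each $l\le i$, the clocks ringing in $(t_{l-1},t_l]$ are exactly those of $S_l$. Orthogonality in (3.7) gives

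$$\|h_{\mathbf S}\|_2^2=\sum_J\|\hat h(J)\|_{\rm Fr}^2\,{\Pr}_J(\mathbf S),\qquad\text{where }\sum_J\|\hat h(J)\|^2_{\rm Fr}\le\phi.\tag{3.9}$$

**Step 3: stopping large histories early.** Put $a=12/\delta$ and $U_i=\lceil2a\rceil i^2$. Let $j_i$ be the threshold from Lemma 3.4 for $U_{i-1}$, $U_i$ and $t_i$. In particular $j_1=0$.

Stop a history at the first $i$ for which $|S_1|+\dots+|S_i|>j_i$. Let $R_i$ be the sum of $h_{\mathbf S}h_{\mathbf S}^\top$ over the histories of length $i$ that stop at $i$. Let $H$ be the horizontal concatenation of the $h_{\mathbf S}$ over the histories of length $m$ that never stop. By (3.8),

$$T_\ell F=HH^\top+\sum_{i=0}^mT_{t_m-t_i}R_i,\qquad HH^\top\preceq I,\qquad 0\preceq R_i\preceq I.\tag{3.10}$$

The only surviving history of length 1 gives $T_\delta h$. Hence (3.6) shows that $[R_1]\le\sqrt\phi/16$.

For $i\ge2$, consider a set $J$ in (3.9). If $|J|\ge U_{i-1}$, its history survives stage $i-1$ with probability at most $e^{-at_{i-1}}$. Otherwise it exceeds $j_i$ at stage $i$ with probability at most $e^{-at_i}$. Therefore

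$$[R_i]\le\sqrt\phi\,e^{-at_{i-1}/2}=\sqrt\phi\,e^{-6\cdot2^{i-2}}.$$

We have $b(t^*+\delta)\le1$, and $bt_i\le2^{i-2}$ for $i\ge2$. It follows that

$$\sum_{i=0}^me^{b(t^*+t_i)}[R_i]\le e\Big(\frac18+\sum_{i\ge2}e^{-5\cdot2^{i-2}}\Big)\sqrt\phi\le\frac12\sqrt\phi.$$

Distance to a convex cone is subadditive. By the definition of $\Gamma^*$, the sum in (3.10) is therefore within $\frac12\Gamma^*e^{-b\ell}\sqrt\phi$ of $\Sigma_d$.

**Step 4: truncating the surviving histories.** Let $U=U_m$. Since $a=24K\lambda/L$, a suitable $C_0$ ensures that $2U\le d$. Put $H_0=H^{\le2U}$ and $H_1=H-H_0$.

Deleting the terms with $|S\cup W|>2U$ in (3.7) leaves a polynomial of degree at most $2U$. The orthogonal projection is at least as close to $H$, so

$$\|H_1\|_2^2\le\phi\kappa,\qquad\kappa=\min\big\{e^{-at_m},\,(4e^{-t_m})^U\big\}.$$

The first bound in $\kappa$ comes from Lemma 3.4. For the second, survival with $|J|>2U$ requires at least $U$ of the first $2U$ clocks to stay silent, because $j_m\le U$. Note that $at_m\ge6K\lambda$.

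For part 1,

$$\|HH^\top-H_0H_0^\top\|_1\le2\|H\|_2\|H_1\|_2\le2\phi\sqrt\kappa\le\sqrt{r\phi}\,e^{-\lambda}.$$

For part 2, we have $\|H\|_6^6\le r^2\phi$. Bourgain's bound gives $\|H_1\|_6\le C^{2U}(r^2\phi)^{1/6}$ for an absolute $C\geq1$. Write $HH^\top-H_0H_0^\top=HH_1^\top+H_1H^\top-H_1H_1^\top$. Using $HH^\top\preceq I$ and Cauchy–Schwarz,

$$\|HH^\top-H_0H_0^\top\|_2\le2\|H_1\|_2+\|H_1\|_2^{1/2}\|H_1\|_6^{3/2}\le3C^{3U}\kappa^{1/4}\sqrt{r\phi}.$$

Choose $L_0$ so that $C^3(4e^{-L_0/4})^{1/8}\le1$. Then the right side is at most $3e^{-at_m/8}\sqrt{r\phi}\le\sqrt{r\phi}\,e^{-\lambda}$.

In both cases, adding the error from Step 3 and dividing by $[F]=\sqrt\phi$ proves (3.5). ∎

### 3.3 One dense set

We next need a pseudo-distribution on a single dense set of exactly prescribed size. For $p=1/2$, Pang [16] gives one that satisfies the clique constraints, at slightly smaller degree. We need every constant $p$, but can tolerate a few non-edges. The proof combines Lemma 3.1 with random restriction, as in [6, 10], and the truncated likelihood ratio of [2].

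Let $e_G(z)$ be the fraction of pairs in the set $z$ that are edges of $G$.

**LEMMA 3.5.** *Fix $p\in(0,1/2]$ and $\beta\in(0,1/4)$. There is $c_2>0$ with the following property. Let $2\le\omega\le N^{1/2-\beta}$ and $D=\lfloor c_2\ln N\rfloor$. Let $v(G)$ be the supremum of $\tilde{\mathbf E}\,e_G(z)$ over $D$-positive signed distributions on the $\omega$-subsets of $[N]$. Then $\mathbf E\,v(G)=1-o(1)$ for $G\sim G(N,p)$.*

*Proof.* On $\omega$-subsets, both $e_G$ and $1-e_G$ are nonnegative combinations of the squares $z_uz_v$. Hence $0\le v\le1$.

Let $\mathbf a(z)\in\mathbb R^r$ list an orthonormal basis of the functions of degree at most $D$, under the uniform measure on $\omega$-subsets. Then $r\le N^{2D}$, and $\|\mathbf a(z)\|^2=r$ by symmetry. The function $\mathbf a^\top F\mathbf a$ has mean $\mathrm{tr}F$, so the cone of these functions with $F\succeq0$ is closed. By duality,

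$$v(G)-e_G(z)=\mathbf a(z)^\top F(G)\,\mathbf a(z)$$

for some $F(G)\succeq0$. Averaging over $z$ gives $\mathrm{tr}F(G)\le1$.

Put $\gamma=1/\ln N$. Apply Lemma 3.1(1) to the edge variables, with $\rho=p$, $\sigma=p/(1-\gamma)$ and $\lambda=\ln^3N$. For large $N$ we obtain $H$ of degree at most $\ln^5N$ with $\|TF-HH^\top\|_1\le3re^{-\lambda}$. In particular $\|H\|_2^2\le2$. From now on $G\sim G(N,\sigma)$.

Let $t=\lfloor c'\ln N\rfloor$, where $c'>0$ is sufficiently small in terms of $p$ and $\beta$. Choose $c_2$ so that $D\le\beta t/100$. Let $R$ be a uniformly random set of $N'=\lceil N^{1-\beta}\rceil$ vertices. Obtain $H'$ from $H$ by keeping the characters whose edges inside $R$ cover at most $t$ vertices. A character is discarded with probability at most

$$\big(2\ln^5N\cdot N'/N\big)^t\le N^{-\beta t/2}.$$

Fix $R$ with $\|H-H'\|_2^2\le2N^{-\beta t/2}$.

Let a bar denote averaging over the pairs not inside $R$. Put $P=\overline{H'H'^\top}$ and $Z=\overline{TF}-P$. Then $P$ is PSD, and each of its characters covers at most $2t$ vertices and has at most $t^2$ edges. We have $\|Z\|_1\le5N^{-\beta t/4}$. Since $\|P\|_1\le2$, hypercontractivity gives $\|Z\|_3\le C^{t^2}$ with $C=C(p)$. For small $c'$,

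$$\|Z\|_2\le\|Z\|_1^{1/4}\|Z\|_3^{3/4}\le N^{-\beta t/20}.$$

For every $\omega$-subset $z\subseteq R$,

$$\overline{Tv}(G)-(1-\gamma)e_G(z)=\mathbf a(z)^\top\big(P(G)+Z(G)\big)\mathbf a(z).\tag{3.11}$$

Define

$$\ell_z=\sum_S\Big(\frac{1-\sigma}\sigma\Big)^{|S|/2}\chi_S^\sigma,$$

where $S$ ranges over the sets of pairs inside $z$ that cover at most $2t$ vertices. If all characters of $f$ cover at most $2t$ vertices, then $\mathbf E[\ell_zf]=\mathbf E[f\mid z\text{ is a clique}]$. Hence $\mathbf E[\ell_zP]\succeq0$ and $\mathbf E[\ell_z\,e_G(z)]=1$.

Let $\ell_*$ be the average of $\ell_z$ over the $\omega$-subsets of $R$. For small $c'$,

$$\|\ell_*-1\|_2^2\le\sum_{j=2}^{2t}N'^j\Big(\frac\omega{N'}\Big)^{2j}\sigma^{-\binom j2}\le\sum_{j\ge2}(N^{-\beta}p^{-t})^j=o(1).$$

The coefficients of every $\ell_z$ are nonnegative. Consequently $\|\mathbf E_z[w(z)\ell_z]\|_2\le\|\ell_*\|_2\le2$ whenever $|w|\le1$. Applying this to the entries of $\mathbf a\mathbf a^\top/r$ gives

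$$\big|\mathbf E_z\mathbf E_G[\ell_z\,\mathbf a^\top Z\mathbf a]\big|\le2r^2\|Z\|_2=o(1).$$

Multiply (3.11) by $\ell_z$, and average over $z$ and $G$. We get $\mathbf E[\ell_*\overline{Tv}]\ge1-o(1)$. The left side is within $\|\ell_*-1\|_2$ of $\mathbf E\,\overline{Tv}$, which is the mean of $v$ under $G(N,p)$. ∎

### 3.4 Proof of Lemma 3.2

Independent copies of one pseudo-distribution favor the same pairs, so their average over $G$ is not a product measure. We correct this by passing to injections. A uniformly random relabeling makes every fixed injection uniform, and so it does the same to every signed distribution on injections.

We encode an injection $\iota$ by the indicators $\mathbf 1[\iota(i)=v]$.

**LEMMA 3.6.** *Let $D\le\omega$, and let $\nu_0$ be a $2D$-positive signed distribution on the $\omega$-subsets of a set $W$. Give each injection $\iota:[\omega]\to W$ the weight $\nu_0(\mathrm{im}\,\iota)/\omega!$. The resulting signed distribution is $D$-positive.*

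*Proof.* A polynomial of degree at most $D$ can be written as $f=\sum_If_I(\iota(I))$, where $I$ ranges over increasing $D$-tuples in $[\omega]$. Fix an image $z$, and let $\iota$ be a uniform bijection onto $z$. Then $\mathbf E[f^2\mid z]$ is the quadratic form, in the numbers $f_I(\mathbf w)$, of the PSD matrix

$$K_z\big((I,\mathbf w),(I',\mathbf w')\big)=\Pr\big(\iota(I)=\mathbf w,\ \iota(I')=\mathbf w'\big).$$

Here $\mathbf w$ and $\mathbf w'$ are $D$-tuples of distinct elements of $z$.

The matrix $K_z$ commutes with permutations of $z$, and so does its PSD square root. A bijection between two images carries one square root to the other. Thus the entries $\kappa(I,\mathbf w;I',\mathbf w')$ of the square root depend only on $I$, $I'$ and the pattern of equalities between $\mathbf w$ and $\mathbf w'$. They do not depend on $z$. Set $\kappa=0$ on any pattern that does not occur. Summing now over tuples in $W$,

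$$\mathbf E[f^2\mid z]=\sum_{I,\mathbf w}\Big(z_{\mathbf w}\sum_{I',\mathbf w'}\kappa(I,\mathbf w;I',\mathbf w')\,z_{\mathbf w'}\,f_{I'}(\mathbf w')\Big)^2.$$

This is a sum of squares of polynomials of degree at most $2D$ in $z$. ∎

*Proof. (Of Lemma 3.2)* Sample $G_0\sim G(N,p)$, and let $W$ consist of its first $\lceil N/2\rceil$ vertices. Apply Lemma 3.5 to $G_0[W]$, with $\beta/2$ in place of $\beta$. For some $c_1>0$ and $D=\lfloor c_1\ln N\rfloor$, we obtain a $2D$-positive $\nu_0$ on the $\omega$-subsets of $W$. Its defect $\zeta=1-\tilde{\mathbf E}\,e_{G_0}(z)$ lies in $[0,1]$ and has mean $o(1)$.

**Step 1: few vertices are heavily used.** The marginals $a_v=\tilde{\mathbf E}z_v$ lie in $[0,1]$ and sum to $\omega$. Let

$$S=\{v:a_v>\ln^2N/\omega\},\qquad a(S)=\sum_{v\in S}a_v.$$

Then $|S|\le\omega^2/\ln^2N$.

Let $B$ be the adjacency matrix of $G_0$ minus its expectation. With probability $1-o(1)$, every $j\times j$ principal submatrix of $B$ has norm at most $4\sqrt{j\ln N}$, for all $j$. This follows from Hoeffding's inequality and a union bound over the at most $N^j$ submatrices and a $1/4$-net of size $9^j$.

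Let $y$ be the restriction of $z$ to $S$, and let $|y|$ be its number of ones. Then $y^\top By$ equals $(1-p)(|y|^2-|y|)$ minus twice the number of non-edges in $y$. By positivity,

$$(1-p)\,a(S)^2\le(1-p)\,\tilde{\mathbf E}|y|^2\le\omega\|B_{S,S}\|_{\rm op}+\omega+\zeta\omega^2.$$

On the event above, $\|B_{S,S}\|_{\rm op}\le4\omega/\sqrt{\ln N}$. Since $a(S)\le\omega$ always, we get $\mathbf E\,a(S)=o(\omega)$.

**Step 2: making $q$ copies disjoint.** Order $\nu_0$ by Lemma 3.6, and take the product of $q$ copies $\iota_1,\dots,\iota_q$. For each *slot* $(j,i)\in[q]\times[\omega]$, reserve a distinct *spare* vertex outside $W$. This is possible because $q\omega=o(N)$.

Define $\iota(j,i)=\iota_j(i)$ if that vertex is in the image of no other copy. Otherwise let $\iota(j,i)$ be the slot's spare vertex. Then $\iota$ is injective. For $v\in W$,

$$\mathbf 1[\iota(j,i)=v]=\mathbf 1[\iota_j(i)=v]\prod_{j'\ne j}\Big(1-\sum_{i'}\mathbf 1[\iota_{j'}(i')=v]\Big).$$

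The indicator that the slot uses its spare is 1 minus the sum of these. All these expressions have degree at most 1 in each copy. Hence the induced signed distribution of $\iota$ is $D$-positive.

The signed probability that a given slot uses its spare is

$$\sum_v\frac{a_v}\omega\big(1-(1-a_v)^{q-1}\big)\le\frac{a(S)}\omega+\frac1{\ln N}.$$

Take two distinct slots $(j,i)$ and $(j,i')$. If their images under $\iota$ form a non-edge, then either $\iota_j(i)\iota_j(i')$ is a non-edge or one of the two slots uses its spare. Every Boolean combination of these four events has an indicator of bounded degree in each copy. That indicator is its own square, so it has nonnegative signed probability. The union bound is therefore valid. It shows that the two images form a non-edge with signed probability at most

$$\zeta'=\zeta+\frac{2a(S)}\omega+\frac2{\ln N},\qquad\text{where }\mathbf E\zeta'=o(1).\tag{3.12}$$

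**Step 3: obtaining the product measure.** Let $w$ be an independent $N\times q$ matrix with the conditioned law in part 1 of the lemma. Assign each nonzero row of $w$ to the column containing its first 1. Each column receives at most $\omega$ rows. Form $z$ by placing the $i$th row assigned to column $j$ at vertex $\iota(j,i)$, and filling the other rows with zeros.

For fixed $w$, the entries of $z$ are linear in the indicators of $\iota$. Averaging over $w$ thus gives a $D$-positive signed distribution of $z$. Finally, apply one uniformly random vertex permutation to both $G_0$ and this signed distribution. Call the result $(G,\nu)$.

Clearly $G\sim G(N,p)$. For every fixed $w$ and $\iota$, the permuted $z$ is a uniformly random rearrangement of the rows of $w$. The law of $w$ is invariant under such rearrangements, and the weights of $\iota$ sum to 1. This proves part 1.

For part 2, consider the pairs of ones that lie in a common column of $w$. In at most $q\omega^2$ of these pairs, both rows are assigned to that column. Each such pair contributes at most $\zeta'$, by (3.12). In every other pair, one of the rows contains a further 1. The conditioning event has probability at least $1/2$, so the expected number of those pairs is

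$$O(qN^2\sigma^2\cdot q\sigma)=o(q\omega^2).$$

Each contributes at most 1. This proves part 2. ∎

## 4 Proof of Theorem 2.2

We first check that the base clustering is nearly optimal. The argument is a standard union bound; compare [12, Lemma 3.4].

**LEMMA 4.1.** *In the fully random model with $0<p<1/2$, with probability at least $1-n^{-n}$,*

$$\mathrm{OPT}\ge\mathrm{Cost}(\mathcal B)-\frac{2n\ln n}{1-2p}.$$

*Proof.* For a fixed clustering $\mathcal C$, the difference $Z=\mathrm{Cost}(\mathcal B)-\mathrm{Cost}(\mathcal C)$ is a sum of independent signs, each positive with probability $p$. Hence $\mathbf E\,((1-p)/p)^Z=1$. For $u\ge0$ this gives

$$\Pr(Z\ge u)\le\Big(\frac p{1-p}\Big)^u\le e^{-(1-2p)u}.$$

There are at most $n^n$ clusterings. ∎

*Proof. (Of Theorem 2.2)* For part 1, let $V'$ be the union of the base clusters of size at most $n^{1/2-\varepsilon}/(1-2p)$. Put $n'=|V'|\ge\varepsilon n$, and let $E'$ be the set of edges inside $V'$.

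Require the points of $Q$ to agree with $\mathcal B$ on all pairs not inside $V'$. These constraints are affine. Projecting to the pairs inside $V'$ therefore gives a relaxation, of the same size, of all clusterings of $V'$.

Each pair is an edge independently with probability at least $p_0$. We may thus couple $G[V']$ to contain a sample of $G(n',p_0)$. Apply Theorem 2.1 to that sample, with $\varepsilon/2$ in place of $\varepsilon$ and $k=\lfloor n'^{\,1/2-\varepsilon/2}\rfloor$. Halving $c$ accounts for the change from $n$ to $n'$.

With probability $1-o(1)$, we obtain a point $X\in Q$ that agrees with $\mathcal B$ on all pairs not inside $V'$. Its coordinates are nonnegative, so additional edges only reduce its weight on non-edges. By (2.1), its cost inside $V'$ is at most

$$|E'|-(1-o(1))M',\qquad M'=\lfloor n'/k\rfloor\binom k2=\Omega(n^{3/2-\varepsilon/2}).$$

The cost of $\mathcal B$ inside $V'$ is $|E'|$ minus a sum of independent signs, one for each pair within a base cluster. That sum has mean at most $n^{3/2-\varepsilon}$ and standard deviation at most $n$. It is therefore $o(M')$ with probability $1-o(1)$. By Lemma 4.1, for large $n$,

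$$\mathrm{val}_Q\le\mathrm{Cost}(\mathcal B)-M'/2\le\mathrm{OPT}+n^{4/3}\ln n-M'/2\le\mathrm{OPT}-n^{3/2-\varepsilon}.$$

For part 2 we recall the argument of [12, Lemma 3.12]. The feasible points of their relaxation are PSD matrices with unit diagonal and entries in $[0,1]$. Let $B$ be the adjacency matrix of $G$ minus its expectation. With probability $1-o(1)$ we have $\|B\|_{\rm op}=O(\sqrt n)$. Every feasible $X$ then satisfies

$$\mathrm{Cost}(X)-\mathrm{Cost}(\mathcal B)=(1-2p)\sum_{u<v}|X_{uv}-\mathcal B_{uv}|-\mathrm{tr}\big(B(X-\mathcal B)\big)\ge-2n\|B\|_{\rm op}.$$

Since $\mathrm{Cost}(\mathcal B)\ge\mathrm{OPT}$, the claim follows. ∎

## 5 Proof of Theorem 2.3

Couple the input to contain a sample of $G(n,p)$. By Theorem 2.1, with probability $1-o(1)$ some nonnegative $X\in Q$ has weight $M$ and puts weight $o(M)$ on the non-edges of the input. By (2.1),

$$\mathrm{val}_Q\le|E|-(1-o(1))M.$$

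The number of non-edges inside base clusters has law $\mathrm{Bin}(M,p)$, and $M=\Omega(n)$. Hence, with probability $1-o(1)$,

$$\mathrm{Cost}(\mathcal B)=|E|-(1-2p+o(1))M.$$

This proves the first assertion. The distance bound follows because $\mathrm{Cost}$ is 1-Lipschitz in $\ell_1$. If $k/\ln n\to\infty$, then $n\ln n=o(M)$, and Lemma 4.1 gives the last assertion. ∎
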